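# Preparing Stationary Points of Nonconvex Polynomials with Block-Encoded Gradients in Quantum Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum computers can solve well-conditioned linear systems in time polylogarithmic in the dimension, when the input is block-encoded and the output is a quantum state. We prove a counterpart for nonconvex optimization. Let $f:\mathbb R^d\to\mathbb R$ be a polynomial of fixed degree with $f(0)-\inf f\le\Delta$. Suppose that the coefficient matrices of $\nabla f$ have block-encodings of normalization one on $\mathrm{polylog}(d)$ qubits. We prepare the amplitude encoding of a random $\epsilon$-stationary point of $f$ using $\mathrm{poly}(\Delta/\epsilon)$ queries and $\mathrm{poly}(\Delta/\epsilon,\log d)$ other gates. We assume neither convexity, nor stability, nor weak nonlinearity. Earlier amplitude-encoded gradient methods for nonconvex polynomials have cost exponential in the number of iterations. Technically, we use the symmetry of derivative tensors to build an amplifier that returns more copies of a nonlinear term than it consumes of the argument. The noise it adds is essentially classical, so its errors do not compound.

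## 1 Introduction

Quantum algorithms for optimization seek two kinds of speedup. One is a smaller number of steps. The other is a smaller cost per step, obtained by storing a vector of $\mathbb R^d$ in the amplitudes of $\log d$ qubits. The second kind can be exponential, as for linear systems (Harrow et al., 2009), that is, for convex quadratic objectives.

For a nonconvex objective, the basic task is to find an $\epsilon$-stationary point, a point $x$ with $\|\nabla f(x)\|\le\epsilon$. Building on Carmon et al. (2020) and Garg et al. (2021), Zhang and Li (2023) ruled out the first kind of speedup in high dimension: a quantum algorithm needs $\Omega(\epsilon^{-(p+1)/p})$ queries to derivatives of order up to $p$. Their oracle writes out all $d$ coordinates, so their result leaves the second kind open. The polynomial speedups of Sidford and Zhang (2023) also use explicit vectors.

The obstacle to the second kind is that a nonlinear step consumes several copies of the current state to make one copy of the next. The quantum gradient method of Rebentrost et al. (2019) therefore has cost exponential in the number of iterations, as do later variants (Li et al., 2020; Nghiem, 2024). Reusing a preparation circuit several times per step (Deiml and Peterseim, 2024) also multiplies the cost. Kerenidis and Prakash (2020) avoid this growth when the gradient is affine.

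The same obstacle arises for nonlinear differential equations (Leyton and Osborne, 2008). Liu et al. (2021) overcome it when dissipation dominates the nonlinearity, and prove an exponential lower bound for strong nonlinearity. The mean-field proposal of Lloyd et al. (2020) requires stable dynamics. Bravyi et al. (2025) use interacting bosons to estimate noise averages of strongly nonlinear dissipative systems with divergence-free drift; see also Bravyi et al. (2026a,b). Gradient descent on a general nonconvex function satisfies none of these hypotheses.

**Contributions.** We consider real polynomials of degree at most $p+1$, and write
$$\nabla f(x)=\sum_{k=0}^p B_k\,x^{\otimes k},\qquad B_k\in\mathbb R^{d\times d^k}.\tag{1}$$
The algorithm may apply block-encodings of $B_0,\dots,B_p$ and their inverses. In particular $\|B_k\|\le1$, and other normalizations are handled by rescaling $f$. Representation (1) is the usual one for polynomial vector fields in quantum algorithms. A point $x$ is represented by the state
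$$|\hat x\rangle=\frac{|0\rangle+\sum_{j=1}^d x_j|j\rangle}{\sqrt{1+\|x\|^2}}.$$

**Theorem 1.1** (Informal version of Theorem 3.2). *Fix $p$, and suppose that $f(0)-\inf f\le\Delta$. Given block-encodings of the $B_k$ on $\mathrm{polylog}(d)$ qubits, a quantum algorithm prepares $m$ copies of $|\hat x\rangle$ for one random $\epsilon$-stationary point $x$, up to trace distance $\delta$. It uses $\mathrm{poly}(m,\Delta,1/\epsilon,1/\delta,\log d)$ queries and gates.*

All copies describe the same point, which has norm $O(\Delta/\epsilon)$. They can therefore be used to estimate its norm, its objective value, or any chosen coordinate.

Subject to the bound $\Delta$, the theorem covers polynomials in which each variable occurs in boundedly many monomials. It also covers a block-encoded quadratic, possibly indefinite, plus terms $\sum_j\phi((Ux)_j)$, where $\phi$ is a polynomial and $U$ is an unknown real block-encoded matrix. The algorithm never needs to learn the basis in which the nonlinearity acts.

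Theorem 1.1 follows from a more general statement.

**Theorem 1.2** (Informal version of Theorem 2.5). *Consider a computation with $n$ nonlinear steps. Each step applies a block-encoded real symmetric tensor of bounded order to a block-encoded real linear function of earlier results. If polynomial bounds hold for the normalizations and for all intermediate vectors of perturbed runs, then a run with error at most $\rho$ per step can be simulated at cost $\mathrm{poly}(n,1/\rho,\log d)$.*

This is a backward-error guarantee: the simulated run may end far from the exact one. It is thus consistent with the lower bound of Liu et al. (2021), and it suffices for finding stationary points.

Section 3.3 shows that an associated decision problem is PromiseBQP-complete and exponentially harder for classical query algorithms. The hardness already holds for quadratics; the new part is the quantum upper bound. That section also shows that Theorem 1.1 cannot be extended to second-order stationary points.

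There are two further limitations. The polynomial in Theorem 1.1 has a large degree. Also, the normalization excludes terms such as $\|x\|^4$, for which $\|B_3\|=\Omega(\sqrt d)$. In particular, our model differs from that of Rebentrost et al. (2019), who work on the sphere and query a square coefficient matrix of $f$.

**Techniques.** The proof has three components:

1. an amplifier for symmetric tensors;
2. a hybrid argument that treats its noise as part of the trajectory;
3. a descent method whose linear part is a contraction.

**First**, we store a vector $y$ as a bosonic coherent state of amplitude $\mu y$, which contains about $\mu^2\|y\|^2$ particles. A symmetric tensor can be read with any one of its indices as the output. Its block-encoding and the inverse therefore generate several different interactions between a source field and a target field. We combine two of them so that their leading effects on the source cancel. The target can then be driven to amplitude $\Gamma\mu\,By^{\otimes k}$, with a gain $\Gamma$ that is a fixed power of $\mu$.

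This is a form of back-action evasion (Caves et al., 1980), related to the nonlinear amplifiers of Epstein et al. (2021). Coherent-state embeddings of nonlinear dynamics appear in Engel et al. (2021), and our expansion around a coherent state follows Hepp (1974). What we add is an interaction that can be built from the given oracle and analyzed independently of $d$.

**Second**, the amplifier's output is close in trace distance to a mixture of coherent states whose amplitudes are real and nearly correct. We condition on the amplitude and analyze the next step afresh. No comparison with an exact trajectory is made, so instability plays no role and the errors add.

**Third**, the amplifier cannot regenerate linear terms, since amplifying the identity map would clone its input. The linear part $(I-\eta B_1)^t$ of gradient descent grows exponentially under negative curvature. We replace gradient descent by an iteration whose linear part involves the square of the regularized Hessian at the origin. It makes progress because $f$ is bounded below.

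**Open Questions.**

- What is the best exponent of $1/\epsilon$ in Theorem 1.1?
- Can one allow constraints, or terms such as $\|x\|^4$?
- Is there a version for general smooth objectives, or for stochastic coefficients?

## 2 Quantum Simulation of Nonlinear Programs with Symmetric Tensors

### 2.1 Quantum Query Model and Complexity Measures

A unitary $U$ *block-encodes* a rectangular matrix $M$ with *normalization* $\Lambda$ if $\langle0|\langle i|U|0\rangle|j\rangle=M_{ij}/\Lambda$. The zero registers pad both sides to the same size. Unless stated otherwise, $\Lambda=1$.

A *query* applies an oracle or its inverse, possibly controlled. The oracles act on at most $w\ge\log_2d$ qubits. A circuit has *cost* $Q$ if it uses at most $Q$ queries and $Qw$ other one- and two-qubit gates. The letter $C$ denotes constants depending only on the degree.

We use two facts from Gilyén et al. (2019).

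- Block-encodings can be multiplied and linearly combined. The resulting normalizations are $\prod_i\Lambda_i$ and $\sum_i|c_i|\Lambda_i$, where the $c_i$ are the coefficients.
- If an anti-Hermitian $K$ is block-encoded with normalization $\Lambda$, then $e^K$ can be applied to error $\gamma$ with $O(\Lambda+\log(1/\gamma))$ uses of the block-encoding. The number of other gates per use is linear in its width.

**Definition 2.1.** An algorithm *$(m,\delta)$-prepares a point of $X\subseteq\mathbb R^d$* if its output is within trace distance $\delta$ of $\mathbb E\big[|\hat x\rangle\langle\hat x|^{\otimes m}\big]$ for some random $x\in X$.

### 2.2 Coherent States and Linear Operations

A *field* is a Fock space $\bigoplus_{\nu\ge0}\mathrm{Sym}^\nu(\mathbb C^d)$, with annihilation operators $a=(a_1,\dots,a_d)$ and number operator $\mathcal N$. Its coherent states are
$$\mathrm{coh}(v)=e^{-\|v\|^2/2}\bigoplus_{\nu\ge0}\frac{v^{\otimes\nu}}{\sqrt{\nu!}}.$$
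For real $v$, let $D_a(v)=\exp(v\cdot(a^\dagger-a))$. Then $\mathrm{coh}(v)=D_a(v)|\mathrm{vac}\rangle$ and $D_a(v)^\dagger aD_a(v)=a+v$.

We store a field on qubits with a particle cutoff $N$. A state $\psi\in\mathrm{Sym}^\nu(\mathbb C^d)$ with $\nu\le N$ is stored as $|\nu\rangle|\psi\rangle|0\rangle^{\otimes(N-\nu)}$, on $O(N\log d)$ qubits. Let $\Pi$ be the projector onto $\mathcal N\le N$.

For the analysis, we identify stored states with the Fock states they represent. We extend each circuit to a channel on the untruncated space by letting it return the vacuum if a cutoff is exceeded. All errors between states are in trace distance.

**Lemma 2.2** (Linear operations). *Let $L$ be a real matrix with a block-encoding of cost $Q$. Suppose that its input and output each consist of at most $N$ blocks of dimension at most $d$. A circuit of cost $QN^{O(1)}$ maps $\bigotimes_j\mathrm{coh}(v_j)$ to $\bigotimes_i\mathrm{coh}((Lv)_i)$ with error $O(\|v\|/\sqrt N)$, for every $v=(v_j)_j$.*

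The proof is in Appendix A.

### 2.3 A Nonlinear Amplifier

Call $B\in\mathbb R^{d\times d^k}$ *symmetric of degree $k$* if the tensor $A_{i_0i_1\dots i_k}=B_{i_0,(i_1,\dots,i_k)}$ is invariant under all permutations of its $k+1$ indices. We write $A[z_0,\dots,z_k]$ for its multilinear form, with powers denoting repeated arguments.

For $k\ge2$, $\|B\|\le1$ and $y\in\mathbb R^d$, put
$$g=By^{\otimes k},\qquad J=A[\,\cdot\,,\cdot\,,y^{k-1}]\in\mathbb R^{d\times d}.$$
The matrix $J$ is symmetric. It is obtained from the vector $B^Ty$ by contracting $k-2$ indices with $y$. Hence its Frobenius norm satisfies
$$\|J\|_F\le\|y\|^{k-1}.\tag{2}$$

**Lemma 2.3** (Amplifier). *Let $B$ be symmetric of degree $k\ge2$, with a block-encoding of cost $Q$. Let $\Gamma,Y\ge1$, $Z=\Gamma Y^k$, $\mu\ge Z$ and $N=\lceil\mu^6\rceil$. There is a circuit of cost $CQN^{O(k)}$ that, for every real $y$ with $\|y\|\le Y$, maps $\mathrm{coh}(\mu y)$ to the mixture of the states*
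$$\mathrm{coh}\Big(\Gamma\mu\Big(g+\frac{k}{2\mu}J\xi\Big)\Big),\qquad \xi\text{ a standard Gaussian vector in }\mathbb R^d,\tag{3}$$
*with error at most $CZ^{k+3}/\mu$.*

*Proof.* **The circuit.** Adjoin $d$ modes $c=(c_1,\dots,c_d)$ in the vacuum. We regard $a$ and $c$ as one field over $\mathbb C^{2d}$, so $\mathcal N$ counts both kinds of particle. Set
$$\alpha=\frac{k-2}{2(k-1)},\qquad\beta=\frac{k}{2(k-1)},$$
$$V_j=\alpha A[e_j,a^k]+\beta A[e_j,(a^\dagger)^{k-1},a],\qquad K=\Gamma\mu^{1-k}\sum_{j=1}^d\big(c_j^\dagger V_j-c_jV_j^\dagger\big).$$
Creation operators are always written to the left. Each of the four terms of $K$ has either exactly one creation operator or exactly one annihilation operator. By the symmetry of $A$, its kernel in the sense of Lemma A.1 is therefore a multiple of $B$ or $B^T$.

Since $\Gamma\le\mu$, that lemma block-encodes $K_N=\Pi K\Pi$ with normalization $CN^{(k+1)/2}$. The circuit applies $e^{K_N}$ to error $1/\mu$. It then separates the two kinds of particle as in Appendix A, and discards the $a$ modes.

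**Expansion around the input.** The substitution $a\to a+\mu y$ turns $V_j$ into $\sum_{l=0}^k\mu^{k-l}V_j^{(l)}$, where
$$
\begin{aligned}
V_j^{(l)}={}&\alpha\binom kl A[e_j,y^{k-l},a^l]+\beta\binom{k-1}{l}A[e_j,y^{k-l},(a^\dagger)^l]\\
&+\beta\binom{k-1}{l-1}A[e_j,y^{k-l},(a^\dagger)^{l-1},a].
\end{aligned}
$$
Binomial coefficients outside their range are zero. Our coefficients satisfy
$$\alpha+\beta=1,\qquad \alpha k+\beta=\beta(k-1)=\frac k2,\qquad \alpha\binom k2=\beta\binom{k-1}2.$$
Consequently $V^{(0)}=g$, $V^{(1)}=\frac k2J(a+a^\dagger)$, and *$V_j^{(l)}$ is Hermitian for every $l\le2$*.

For $t\in[0,1]$, let $\mathcal D_t=D_a(\mu y)D_c(t\Gamma\mu g)$. Then
$$\mathcal D_t^\dagger K\mathcal D_t=K_0+K_1+E_t,$$
where
$$K_0=\Gamma\mu\,g\cdot(c^\dagger-c),\qquad K_1=\frac{k\Gamma}2(c^\dagger-c)^TJ(a+a^\dagger),$$
$$E_t=\Gamma\sum_{l=2}^k\mu^{1-l}\sum_j\big(c_j^\dagger V_j^{(l)}-c_jV_j^{(l)\dagger}\big)+t\Gamma^2\sum_{l=3}^k\mu^{2-l}\sum_jg_j\big(V_j^{(l)}-V_j^{(l)\dagger}\big).$$
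The last sum is the action of the displaced target on the source. Its terms with $l\le2$ vanish by Hermiticity, so every term of $E_t$ carries a negative power of $\mu$.

**Comparison with a Gaussian state.** Define $\chi_t=e^{tK_1}|\mathrm{vac}\rangle$ and $\Psi_t=\mathcal D_t\chi_t$. These are Gaussian wave functions depending smoothly on $t$, so they lie in the domain of every operator used here. The state $\Psi_0$ is the input, and $\dot\Psi_t=\mathcal D_t(K_0+K_1)\chi_t$. Hence
$$K\Psi_t-\dot\Psi_t=\mathcal D_tE_t\chi_t.$$
By (2) and Lemma B.1, for positive integers $q\le k+3$,
$$\|(\mathcal N+1)^{q/2}\chi_t\|\le CZ^q,\qquad\|(\mathcal N+1)^{q/2}\Psi_t\|\le C(\mu Z)^q.\tag{4}$$

Each kernel in $E_t$ comes from $B$ or $B^T$ by contracting at most $k$ indices with $y$ and at most one with $g$. Contracting an index with a vector multiplies the operator norm by at most the norm of that vector. Including its coefficient, each kernel thus has norm at most $CZ^2/\mu$. Lemma A.1 and (4) give
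$$\|E_t\chi_t\|\le CZ^{k+3}/\mu.$$

Next we bound the effect of the cutoff. The operator $K-K_N$ vanishes on states with at most $N-k$ particles. Let $\Psi_t'$ be the component of $\Psi_t$ with more particles. On this component, $\mathcal N+1\ge N/k$. By Lemma A.1 and (4),
$$\|(K-K_N)\Psi_t\|\le\|K\Psi_t'\|+\|K\Pi\Psi_t'\|\le C\Gamma\mu^{1-k}\frac{(\mu Z)^{k+3}}N\le\frac{CZ^{k+3}}\mu.$$
The operator $K_N$ is bounded and anti-Hermitian. Differentiating $e^{-tK_N}\Psi_t$ therefore gives
$$\|e^{K_N}\Psi_0-\Psi_1\|\le\int_0^1\|K_N\Psi_t-\dot\Psi_t\|\,dt\le CZ^{k+3}/\mu.$$
The part of the input above the cutoff has norm at most $\mu Y/\sqrt N\le1/\mu$, which is absorbed in this bound.

**Discarding the source.** The operators $a_j+a_j^\dagger$ commute. In the vacuum, their joint distribution is that of $\xi$. Conditioned on their values, $e^{K_1}$ acts as $D_c(\frac{k\Gamma}2J\xi)$. The unitary $D_a(\mu y)$ acts only on the discarded modes. Tracing out $a$ from $\Psi_1$ therefore gives exactly the mixture (3). ∎

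### 2.4 Simulation of Tensor Programs

**Definition 2.4.** A *tensor program* of length $n$ and degree $p$ consists of a vector $v_0\in\mathbb R^d$, real $d\times d$ matrices $L_{ij}$ for $0\le j<i\le n+1$, and symmetric $B^{(1)},\dots,B^{(n)}$ of degrees $k_i\in\{2,\dots,p\}$. A *$\rho$-run* is any sequence of real vectors satisfying
$$y_i=\sum_{j<i}L_{ij}v_j\quad(1\le i\le n+1),\qquad\big\|v_i-B^{(i)}y_i^{\otimes k_i}\big\|\le\rho\quad(1\le i\le n).$$
Its *output* is $y_{n+1}$.

**Theorem 2.5** (Formal version of Theorem 1.2). *Let $m,n\ge1$, $\Lambda,Y\ge1$ and $\rho,\delta\in(0,1]$. Suppose that $v_0$, every $B^{(i)}$ and every $L_{ij}/\Lambda$ have block-encodings of cost $Q$. Suppose also that every $\rho$-run has $\|y_i\|\le Y$ for all $i$. Then a quantum algorithm of cost*
$$CQ\Big(\frac{mn\Lambda Y^p}{\rho\delta}\Big)^{O(p^2)}$$
*$(m,\delta)$-prepares the output of a random $\rho$-run. For fixed parameters, the law of $(v_1,\dots,v_n)$ does not depend on the matrices $L_{n+1,j}$.*

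*Proof.* Set
$$\Lambda'=(n+1)\Lambda,\qquad\Gamma=\sqrt{n+1}\,\Lambda',\qquad Z=\Gamma Y^p,\qquad\mu=\frac{C_0\,m(n+1)Z^{p+3}}{\rho\delta},$$
where $C_0$ is a sufficiently large constant depending on $p$. Use the cutoff $N=\lceil\mu^6\rceil$.

A *stock* of $v$ consists of $n+1$ copies of $\mathrm{coh}(\Lambda'\mu v)$. Lemma 2.2 produces it from $\mathrm{coh}(\Gamma\mu v)$ through the isometry $v\mapsto(v,\dots,v)/\sqrt{n+1}$.

To begin, prepare the truncated one-mode state $\mathrm{coh}(\Gamma\mu)$, which occupies only the particle counter. Apply Lemma 2.2 to the $d\times1$ matrix $v_0$, and form a stock of $v_0$. Step $i=1,\dots,n$ is as follows.

1. Take one field from each earlier stock. Apply Lemma 2.2 to $(L_{i0},\dots,L_{i,i-1})/\Lambda'$ to obtain $\mathrm{coh}(\mu y_i)$.
2. Apply Lemma 2.3 to obtain $\mathrm{coh}(\Gamma\mu v_i)$, where $v_i=B^{(i)}y_i^{\otimes k_i}+\zeta_i$ and $\zeta_i$ is the Gaussian noise in (3).
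3. Form a stock of $v_i$.

We compare the state after each step with an ideal state: a mixture, over partial $\rho$-runs, of the corresponding products of coherent states.

Fix one component of the ideal state before step $i$. A partial run extends to a full run, so $\|y_i\|\le Y$ and all earlier $\|v_j\|\le2Y^p$. By (2) and Markov's inequality,
$$\Pr\big[\|\zeta_i\|>\rho\big]\le\frac{p^2Y^{2p}}{\mu^2\rho^2}.$$
In the ideal state, replace $\zeta_i$ by zero on this event. All amplitudes passed to Lemma 2.2 then have norm at most $2\mu Z$. On this component, step $i$ therefore produces a mixture over extensions of the run, with error at most
$$\gamma=\frac{CZ^{p+3}}{\mu\rho}.$$
By convexity, the same bound holds for the whole mixture. Channels do not increase trace distance, so the errors of successive steps add.

One more linear operation yields the mixture of the states $\mathrm{coh}(\mu y)$, where $y=y_{n+1}$. The ideal law of $v_1,\dots,v_n$ was defined without reference to this last operation.

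For the readout, use Lemma 2.2 to produce $m'=\lceil6mY^2/\delta\rceil\le\mu^2$ copies of $\mathrm{coh}(y/Y)$. The total error so far is $O(n\gamma)$, which is at most $\delta/2$ by the choice of $C_0$.

Measure each copy with success operator $Y^{-1}\Pi_0+\Pi_1$, where $\Pi_\nu$ projects onto exactly $\nu$ particles. Success leaves exactly $|\hat y\rangle$ and has probability at least $1/(eY^2)$. The expected number of trials needed for $m$ successes is at most $emY^2$. Hence, for each $y$, the $m'$ trials suffice except with probability $\delta/2$.

The total cost is $CQ\mu^{O(p)}$, as claimed. ∎

**Remark 2.6.** If a real matrix $W$ is block-encoded with normalization one, then $n$ steps of
$$x_{t+1}=Wx_t+\Lambda\big(v_0+Bx_t^{\otimes k}\big),\qquad x_0=0,$$
unroll into a tensor program with normalization $n\Lambda$, for any symmetric $B$ of degree $k\ge2$. Theorem 2.5 applies whenever the perturbed orbits stay polynomially bounded, even if the map is chaotic.

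## 3 Quantum Algorithm with Access to Block-Encoded Gradients

### 3.1 Function Class and a Classical Iteration

Fix $p\ge2$. Let $\mathcal P_p(\Delta)$ be the set of real polynomials $f$ with $f(0)-\inf f\le\Delta$ whose gradient has the form (1) with all $\|B_k\|\le1$. The oracles are block-encodings of these matrices.

Let $\mathsf P_k$ be the average of the permutations of $k$ tensor factors. Replacing $B_k$ by $B_k\mathsf P_k$ preserves (1) and the normalization. By Taylor's formula, $B_k\mathsf P_k$ is the matrix of the symmetric tensor $\nabla^{k+1}f(0)/k!$. We may therefore assume that every $B_k$ is symmetric.

Let $\Delta\ge1$ and $\epsilon,\delta\in(0,1]$. Define
$$\lambda=\frac{\epsilon^2}{16\Delta},\qquad F(x)=f(x)-f(0)+\frac\lambda2\|x\|^2,\qquad b=B_0,\qquad H=B_1+\lambda I.$$
Our iteration uses the radial average of the gradient,
$$\Phi(z)=\int_0^1\nabla F(sz)\,ds=b+\frac12Hz+\sum_{k=2}^p\frac{B_kz^{\otimes k}}{k+1}.$$
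Whatever the curvature of $f$, it satisfies
$$\langle z,\Phi(z)\rangle=F(z)\ge\frac\lambda2\|z\|^2-\Delta.\tag{5}$$
For large $S$, this makes $-\Phi(S\nabla F(x))$ a descent direction unless $\nabla F(x)$ is small. We choose
$$R=\frac{8\Delta}\epsilon,\qquad S=\frac{8R}{\epsilon\sqrt\delta},\qquad Y=4SR^p,$$
$$T=\lceil24pS^2Y^{3p}\rceil,\qquad\eta=\frac S{2T},\qquad\tau=\frac\epsilon{16SY^p}.$$

**Lemma 3.1.** *Let $f\in\mathcal P_p(\Delta)$ and $x_0=0$. For $0\le t<T$, let*
$$r_t=\nabla F(x_t)+\omega_t,\qquad x_{t+1}=x_t-\eta\big(\Phi(Sr_t)+\omega_t'\big),\tag{6}$$
*where $\omega_t,\omega_t'$ are arbitrary vectors of norm at most $\tau$. Then $\|x_t\|\le R$ and $\|Sr_t\|\le Y$ for all $t<T$. Moreover, $\|\nabla f(x_t)\|\le\epsilon$ for at least a $1-\delta/2$ fraction of these indices.*

*Proof.* On the ball of radius $s\ge2$ about the origin, (1) gives
$$\|\nabla F\|\le3s^p,\qquad\|\Phi\|\le3s^p,\qquad\|\nabla^2F\|\le3ps^p.$$
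We show by induction that $F(x_t)\le t\Delta/T$. This holds for $t=0$.

Suppose it holds for some $t<T$. By (5), $\|x_t\|^2\le4\Delta/\lambda=R^2$. Hence $\|r_t\|\le4R^p$ and $\|Sr_t\|\le Y$. The vector $u_t=\Phi(Sr_t)+\omega_t'$ has norm at most $4Y^p$. Applying (5) to $z=Sr_t$ gives
$$
\begin{aligned}
\langle\nabla F(x_t),u_t\rangle&=\langle r_t,\Phi(Sr_t)\rangle+\langle r_t,\omega_t'\rangle-\langle\omega_t,u_t\rangle\\
&\ge\frac{\lambda S}2\|r_t\|^2-\frac\Delta S-8Y^p\tau.
\end{aligned}
$$
Here $8Y^p\tau\le1/(2S)$.

Since $\eta\le1/(48pSY^{3p})$, the step has length at most one and stays in the ball of radius $Y$. Its second-order Taylor error is at most $24p\eta^2Y^{3p}\le\eta/(2S)$. Using $\Delta\ge1$, we obtain
$$F(x_{t+1})\le F(x_t)-\frac{\lambda S^2}{4T}\|r_t\|^2+\frac\Delta T.$$
This completes the induction.

Summing the last inequality and using $F(x_T)\ge-\Delta$ gives
$$\frac1T\sum_{t<T}\|r_t\|^2\le\frac{8\Delta}{\lambda S^2}=\frac{\epsilon^2\delta}{32}.$$
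Thus $\|r_t\|\le\epsilon/4$ for all but a $\delta/2$ fraction of the indices. For each such index,
$$\|\nabla f(x_t)\|\le\|r_t\|+\tau+\lambda R\le\frac\epsilon4+\frac\epsilon{16}+\frac\epsilon2<\epsilon.\qquad∎$$

### 3.2 Quantum Upper Bound

**Theorem 3.2** (Formal version of Theorem 1.1). *Let $p\ge2$, $m\ge1$, $\Delta\ge1$ and $\epsilon,\delta\in(0,1]$. There is a quantum algorithm that, for every $d$ and every $f\in\mathcal P_p(\Delta)$ on $\mathbb R^d$, $(m,\delta)$-prepares a point of*
$$\{x:\ \|\nabla f(x)\|\le\epsilon,\ \|x\|\le8\Delta/\epsilon\}.$$
*It uses $Q^*=C\,(m\Delta/(\epsilon\delta))^{O(p^4)}$ queries to block-encodings of $B_0,\dots,B_p$ on $w$ qubits, and $Q^*w$ other gates.*

*Proof.* We write (6) as a tensor program with $v_0=b$ and $\rho=\tau/p$. For each $t<T$ and $2\le k\le p$, the program computes
$$g_{t,k}\approx B_kx_t^{\otimes k},\qquad h_{t,k}\approx B_k(Sr_t)^{\otimes k}.$$
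Its length is $n=2(p-1)T$. The arguments are the following linear functions of earlier results:
$$r_t=b+Hx_t+\sum_kg_{t,k},\qquad x_t=-\eta\sum_{s<t}W^{t-1-s}z_s,$$
where
$$W=I-\frac{\eta S}2H^2,\qquad z_s=b+\frac S2H\Big(b+\sum_kg_{s,k}\Big)+\sum_k\frac{h_{s,k}}{k+1}.$$
These definitions give
$$x_{t+1}=Wx_t-\eta z_t=x_t-\eta\Big(b+\frac S2Hr_t+\sum_k\frac{h_{t,k}}{k+1}\Big).$$
Every $\rho$-run therefore satisfies (6). By Lemma 3.1, all its arguments have norm at most $Y$.

It remains to bound the normalizations. Let $U$ block-encode $H/2$, and let $P$ project its ancillas onto zero. Since $H$ is real symmetric, $U^\dagger(I-2P)U$ block-encodes $I-H^2/2$. As $\eta S\le1$, the convex combination
$$W=(1-\eta S)I+\eta S\,(I-H^2/2)$$
has a block-encoding of normalization *one*, and so does every power of $W$.

Every coefficient matrix in $x_t$ thus has normalization at most $\eta T(1+S)\le S^2$. Every coefficient matrix in $Sr_t$ has normalization at most $\Lambda=3S^3$. These block-encodings cost $CT^{O(1)}$.

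Choose $t$ uniformly from $\{0,\dots,T-1\}$. Apply Theorem 2.5 to the whole program, with output $x_t$ and error $\delta/2$. The law of the run does not depend on $t$. By Lemma 3.1, $x_t$ lies in the required set with probability at least $1-\delta/2$. Conditioning on this event changes the ideal output by at most $\delta/2$.

Finally, $T$, $\Lambda$, $Y^p$ and $1/\rho$ are all at most $C(\Delta/(\epsilon\delta))^{O(p^2)}$. Theorem 2.5 gives the stated cost. ∎

### 3.3 Classical and Quantum Lower Bounds

To compare with classical algorithms, we use a problem whose answer is one bit.

**Problem 3.3.** The input is $f\in\mathcal P_p(\Delta)$, a tolerance $\epsilon$, and an index $j$. Either all $\epsilon$-stationary points have $j$-th coordinate at least $1/2$, or all have $j$-th coordinate at most $2/5$. Decide which holds.

**Proposition 3.4.** *Fix $p\ge3$.*

1. *Problem 3.3 is PromiseBQP-complete when the block-encodings are given as circuits, and $\Delta$ and $1/\epsilon$ are given in unary.*
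2. *There are sparse instances with $\Delta=1$ and $1/\epsilon=O(\log^2d)$ that require $\tilde\Omega(\sqrt d)$ randomized queries to the coefficients, but only $\mathrm{polylog}(d)$ quantum queries and gates.*
3. *For every fixed $R\ge1$ there is a $\delta>0$ such that $(1,\delta)$-preparing a point with $\|x\|\le R$ and $\nabla^2f(x)\succeq-I/4$ requires $\Omega(\sqrt d)$ quantum queries on $\mathcal P_3(1)$, even when such a point exists.*

The proof is in Appendix C.

## References

- S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.
- D. Aharonov. A simple proof that Toffoli and Hadamard are quantum universal. quant-ph/0301040, 2003.
- A. Bärtschi and S. Eidenbenz. Deterministic preparation of Dicke states. FCT, 2019.
- C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
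- S. Bravyi, R. Manson-Sawko, M. Zayats and S. Zhuk. Quantum simulation of a noisy classical nonlinear dynamics. arXiv:2507.06198, 2025.
- S. Bravyi, A. Byrne, M. Zayats and S. Zhuk. Quantum algorithms for stochastic nonlinear differential equations. arXiv:2606.08349, 2026a.
- S. Bravyi, A. Byrne, M. Zayats, S. Zhuk and A. Zlokapa. Noise-induced quantum advantage in nonlinear differential equations. arXiv:2612.04638, 2026b.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. Caves, K. Thorne, R. Drever, V. Sandberg and M. Zimmermann. On the measurement of a weak classical force coupled to a quantum-mechanical oscillator I. *Rev. Mod. Phys.*, 1980.
- M. Deiml and D. Peterseim. Nonlinear quantum computation by amplified encodings. arXiv:2411.16435, 2024.
- A. Engel, G. Smith and S. Parker. Linear embedding of nonlinear dynamical systems and prospects for efficient quantum algorithms. *Phys. Plasmas*, 2021.
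- J. Epstein, K. B. Whaley and J. Combes. Quantum limits on noise for a class of nonlinear amplifiers. *Phys. Rev. A*, 2021.
- A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS, 2021.
- A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC, 2019.
- A. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*, 2009.
- K. Hepp. The classical limit for quantum mechanical correlation functions. *Commun. Math. Phys.*, 1974.
- I. Kerenidis and A. Prakash. Quantum gradient descent for linear systems and least squares. *Phys. Rev. A*, 2020.
- S. Leyton and T. Osborne. A quantum algorithm to solve nonlinear differential equations. arXiv:0812.4423, 2008.
- K. Li, P. Gao, S. Wei, J. Gao and G. Long. Quantum gradient algorithm for general polynomials. arXiv:2004.11086, 2020.
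- J.-P. Liu, H. Kolden, H. Krovi, N. Loureiro, K. Trivisa and A. Childs. Efficient quantum algorithm for dissipative nonlinear differential equations. *PNAS*, 2021.
- S. Lloyd et al. Quantum algorithm for nonlinear differential equations. arXiv:2011.06571, 2020.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2003.
- N. A. Nghiem. Simple quantum gradient descent without coherent oracle access. arXiv:2412.18309, 2024.
- P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione and S. Lloyd. Quantum gradient descent and Newton's method for constrained polynomial optimization. *New J. Phys.*, 2019.
- A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. NeurIPS, 2023.
- C. Zhang and T. Li. Quantum lower bounds for finding stationary points of nonconvex functions. ICML, 2023. arXiv:2212.03906.

## A Auxiliary Lemmas

Consider a field with $d'=O(d)$ modes and fixed integers $q,r\ge0$. The operator with *kernel* $M:(\mathbb C^{d'})^{\otimes q}\to(\mathbb C^{d'})^{\otimes r}$ is
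$$\widehat M=\sum M_{(i_1,\dots,i_r),(j_1,\dots,j_q)}\,a_{i_1}^\dagger\cdots a_{i_r}^\dagger a_{j_1}\cdots a_{j_q}.$$
In Lemma 2.3, each index ranges over only the $a$ modes or only the $c$ modes. Padding such a kernel with zeros preserves its norm and normalization.

**Lemma A.1.** *We have $\|\widehat M\psi\|\le C\|M\|\,\|(\mathcal N+1)^{(q+r)/2}\psi\|$. If $M$ has a block-encoding of cost $Q$, then $\Pi\widehat M\Pi$ has one of cost $CQN^{O(1)}$ and normalization $N^{(q+r)/2}$.*

*Proof.* On $\nu$ particles, $\widehat M$ vanishes if $\nu<q$. Otherwise it equals
$$\frac{\sqrt{\nu!\,(\nu-q+r)!}}{(\nu-q)!}\;\mathsf P_{\nu-q+r}(M\otimes I)\mathsf P_\nu.\tag{7}$$
The scalar is at most $\nu^{q/2}(\nu-q+r)^{r/2}$. Different values of $\nu$ have orthogonal images, which proves the inequality.

For the block-encoding, use
$$\mathsf P_\nu=\prod_{j=2}^\nu\frac1j\Big(I+\sum_{i<j}\mathrm{SWAP}_{ij}\Big).$$
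Each factor is a convex combination of unitaries, so the product has normalization one.

Controlled on the counter, flag as failure any state with a nonzero unused slot, and any $\nu$ that violates $q\le\nu\le N$ or $\nu-q+r\le N$. Apply the three factors of (7), shifting slots as needed. Insert the scalar divided by $N^{(q+r)/2}$ by a controlled rotation, and update the counter. The resulting block is $\Pi\widehat M\Pi/N^{(q+r)/2}$ on valid stored states and zero on their orthogonal complement. ∎

*Proof of Lemma 2.2.* Two fields over spaces $V$ and $V'$ can be merged into one over $V\oplus V'$. On $\psi\in\mathrm{Sym}^jV\otimes\mathrm{Sym}^{\nu-j}V'$, the merging map is
$$\psi\mapsto\binom\nu j^{-1/2}\sum_{s\in\{0,1\}^\nu,\ |s|=j}|s\rangle\otimes\pi_s\psi.$$
Here $s$ labels each particle by its summand, and $\pi_s$ is the corresponding shuffle. Expanding $(u\oplus v)^{\otimes\nu}$ shows that this unitary sends $\mathrm{coh}(u)\otimes\mathrm{coh}(v)$ to $\mathrm{coh}(u\oplus v)$.

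To implement it, prepare the uniform superposition over $s$, which takes $N^{O(1)}$ gates (Bärtschi and Eidenbenz, 2019). Then apply the shuffle by controlled swaps, and erase the counter $j$ using $|s|$. The inverse circuit splits a field. Both are exact when the total particle number is at most $N$.

Now merge the input fields and apply the block-encoding of $L$ to every particle, with separate ancillas. The result is $\mathrm{coh}(Lv\oplus v')$, where $v'$ is the component with nonzero ancillas. Split off and discard $\mathrm{coh}(v')$, and split the remainder into the output blocks.

The procedure is exact on inputs with at most $N$ particles in total. By Markov's inequality, the other inputs have weight at most $\|v\|^2/N$. This gives error $O(\|v\|/\sqrt N)$. ∎

## B Probabilistic Facts about the Particle Number

**Lemma B.1.** *Let $u,v\in\mathbb R^d$, let $\Sigma$ be real symmetric, and put*
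$$\Omega=D_a(u)D_c(v)\exp\big((c^\dagger-c)^T\Sigma(a+a^\dagger)\big)|\mathrm{vac}\rangle.$$
*For every integer $q\ge1$, there is a constant $C_q$, independent of $d$, such that*
$$\langle\Omega|(\mathcal N+1)^q|\Omega\rangle\le C_q\big(1+\|u\|^2+\|v\|^2+\|\Sigma\|_F^2\big)^q.$$

*Proof.* Rotate both families of modes by an orthogonal matrix that diagonalizes $\Sigma$. This preserves $\mathcal N$ and the vacuum. The state becomes a product of two-mode states with parameters $\theta_j=(u_j,v_j,\sigma_j)$, where the $\sigma_j$ are the eigenvalues. Their particle numbers $\mathcal N_j$ are independent.

Conjugation by the unitary that prepares the $j$-th pair gives
$$a_j\mapsto a_j+u_j+\sigma_j(c_j^\dagger-c_j),\qquad c_j\mapsto c_j+v_j+\sigma_j(a_j+a_j^\dagger).$$
For $l\ge1$, the moment $\mathbb E\mathcal N_j^l$ is therefore a fixed polynomial in $\theta_j$ of degree at most $2l$. It is nonnegative and vanishes at zero, so it has no constant or linear term. Hence
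$$\mathbb E\mathcal N_j^l\le C_l\big(\|\theta_j\|^2+\|\theta_j\|^{2l}\big).$$
With $\Theta=\sum_j\|\theta_j\|^2$, this gives $\sum_j\mathbb E\mathcal N_j^l\le2C_l(1+\Theta)^l$.

Expand $(\sum_j\mathcal N_j)^q$ and group equal indices. By independence and nonnegativity,
$$\mathbb E\mathcal N^q\le\sum_\pi\prod_{I\in\pi}\sum_j\mathbb E\mathcal N_j^{|I|}\le C_q'(1+\Theta)^q,$$
where $\pi$ ranges over the partitions of $\{1,\dots,q\}$. Finally, $(\mathcal N+1)^q\le2^q(\mathcal N^q+1)$. ∎

## C Proof of the Lower Bounds

We insert a circuit into the quadratic chain of Nesterov (2003), in the manner of the clock reduction of Harrow et al. (2009). Let $U_1,\dots,U_n$ be real gates on $\nu$ qubits. For $x=(x^{(0)},\dots,x^{(n)})$ of dimension $d=(n+1)2^\nu$, define
$$f(x)=\frac18\Big(\big\|x^{(0)}-|0^\nu\rangle\big\|^2+\sum_{t=1}^n\big\|x^{(t)}-U_tx^{(t-1)}\big\|^2\Big).$$
Put $M=I-\sum_t|t\rangle\langle t-1|\otimes U_t$. Then $B_1=(M/2)^T(M/2)$ and $B_0=-\frac14|0\rangle|0^\nu\rangle$ have block-encodings of size $\mathrm{poly}(n,\nu)$. Also $f(0)-\inf f=1/8$.

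The minimizer $x^*$ has last block $U_n\cdots U_1|0^\nu\rangle$. Since $\|M^{-1}\|\le n+1$,
$$\|x-x^*\|\le4(n+1)^2\|\nabla f(x)\|.$$
Take $\epsilon=1/(400(n+1)^2)$. A fixed coordinate of every $\epsilon$-stationary point is then within $1/100$ of $\langle0^\nu|U_n\cdots U_1|0^\nu\rangle$.

*Part 1.* Real gates are universal (Aharonov, 2003). Running a circuit, copying its negated answer, and undoing the circuit makes this amplitude equal to the acceptance probability. This proves hardness.

For containment, the $j$-th coordinate of $x$ is the ratio of the expectations of $\frac12(|0\rangle\langle j|+|j\rangle\langle0|)$ and $|0\rangle\langle0|$ in $|\hat x\rangle$. When $\|x\|\le8\Delta/\epsilon$, it can be estimated to constant accuracy from $\mathrm{poly}(\Delta/\epsilon)$ copies. Theorem 3.2 supplies these copies.

*Part 2.* Use the Forrelation circuit, which has three layers of $\nu$ Hadamard gates separated by two sign oracles. Distinguishing an amplitude of at least $3/5$ from one of absolute value at most $1/100$ requires $\Omega(2^{\nu/2}/\nu)$ randomized queries (Aaronson and Ambainis, 2015).

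Here $n=3\nu+2$. The matrix $B_1$ is sparse, with a known pattern, and each coefficient depends on at most one oracle sign. This gives the classical bound. Conversely, each sign can be read from one coefficient, so the algorithm of part 1 gives the quantum bound.

*Part 3.* For an unknown index $j$, take $f(x)=x_j^4/4-x_j^2/2$. Its nonzero coefficient matrices are $B_1=-e_je_j^T$ and $B_3=e_j(e_j^{\otimes3})^T$. Both can be block-encoded with $O(1)$ calls to a search oracle marking $j$.

The Hessian condition holds at $x=e_j$, and it forces $|x_j|\ge1/2$. Set $\delta=1/(8(1+R^2))$. Measuring the output then reveals $j$ with probability at least $1/(4(1+R^2))-\delta=\delta$. Any constant success probability requires $\Omega(\sqrt d)$ search queries (Bennett et al., 1997). ∎
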